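# IN-CONTEXT FULL CONFORMAL PREDICTION: THE COST OF EXACT EVALUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In-context full conformal prediction evaluates a frozen Transformer on one leave-one-out prompt for each of $n$ observations and each of $G$ candidate responses. These prompts differ in only a few tokens, which suggests that most of the work could be shared. We determine how much can be shared in exact real arithmetic. Consider a softmax self-attention Transformer with $L\ge3$ layers, $H$ heads, and width at least $d+4$, where $d$ is the covariate dimension. For almost every parameter vector, computing all scores on an open set of data with unclipped predictions requires $(1-o(1))H(L-2)Gn^3$ exponentials and logarithms, even when arithmetic, branching, and offline computation are free. A simple algorithm attains this count, so the best asymptotic improvement over separate forward passes is the factor $L/(L-2)$. Under a non-saturation condition, we further show that deciding whether a single candidate belongs to the prediction set takes $\Theta(n^3)$ operations in the worst case. The lower bounds use no complexity-theoretic hypothesis. They concern exact computation and do not rule out faster approximations.

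## 1 INTRODUCTION

Full conformal prediction gives distribution-free coverage at the price of one model fit per candidate response (Vovk et al., 2005). Anonymous (2026) removes these fits by using a pretrained in-context predictor, and proves validity and efficiency guarantees for the resulting sets. On a grid of $G$ candidates, that procedure makes $G(n+1)$ forward passes, which take order $Gn^3$ operations under self-attention. Since the prompts nearly coincide, it is natural to ask: how far can this cost be reduced without changing the output?

For classical predictors, large reductions are available. Ridge regression has closed-form leave-one-out residuals, and the lasso can be followed along the candidate axis by homotopy (Lei, 2019). For Transformers, the derivatives of a prediction with respect to all $n$ responses cost only a constant number of passes (Baur & Strassen, 1983). Liu et al. (2025) halve the cost of exact leave-one-out evaluation in causal models by caching, and obtain larger gains by approximation.

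Earlier lower bounds concern a single prompt. Keles et al. (2023) and Alman & Song (2023) prove quadratic hardness of attention under the Strong Exponential Time Hypothesis, which has since been reported false (see MIT Hardness Group et al., 2026). Most closely related, Saha et al. (2026) show that work cannot be shared substantially across heads and layers. Their small-width bound is conditional. Their bound for circuits with exponential and logarithm gates needs width $\Omega(n)$ and a matrix multiplication exponent above two; arXiv:2612.33089 extends it to machines with branching. In contrast, we study sharing across overlapping prompts, at constant width and for almost every parameter vector, and we obtain the leading constant unconditionally.

**Contributions.** For self-attention Transformers of width at least $d+4$, evaluated exactly, we prove the following.

- The first attention layer can be shared across all prompts at cost $O(n^2+Gn)$.
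- For almost every parameter vector, and on unclipped inputs, at least a $1-2/n$ fraction of the exponentials in the later layers is necessary for computing the scores.
- For almost every parameter vector satisfying a non-saturation condition, and with at least three layers, one membership decision costs as much as $\Omega(n)$ forward passes in the worst case.

## 2 EXACT COMPUTATION WITH IN-CONTEXT PREDICTORS

We use the predictor and the prediction set of Anonymous (2026, Sections 2 and 4.2). The data are $(\mathbf x_j,y_j)\in[0,1]^d\times\mathbb R$ for $j\in[n]$, together with a test covariate $\mathbf x_{n+1}$. Given a candidate $z$, put $y_{n+1}=z$.

**Transformer.** For $i\in[n+1]$, the $i$th *prompt* is the $(n+1)\times d_{\rm model}$ matrix with query row $(\mathbf x_i,0,1,1,\mathbf 0)$ in position $i$ and context rows $(\mathbf x_j,y_j,0,1,\mathbf 0)$ for $j\ne i$. After the covariate come the response, the query indicator, a constant, and auxiliary registers. We assume throughout that $d_{\rm model}\ge d+4$, so there is at least one register.

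Block $\ell\in[L]$ applies
$$
\mathbf Z\mapsto\mathbf Z+\sum_{r=1}^H\operatorname{softmax}_{\rm row}\!\left(\frac{(\mathbf Z\mathbf Q_{\ell,r})(\mathbf Z\mathbf K_{\ell,r})^\top}{\sqrt{d_{\rm model}}}\right)\mathbf Z\mathbf V_{\ell,r},
$$
followed by the rowwise map $\mathbf h\mapsto\mathbf h+\operatorname{ReLU}(\mathbf h\mathbf W_{\ell,1}+\mathbf b_{\ell,1})\mathbf W_{\ell,2}+\mathbf b_{\ell,2}$. Let $F_i$ be the final response coordinate of row $i$. The prediction $\widehat y_i$ is $F_i$ clipped to $[-M,M]$.

The architecture and $M>0$ are fixed, and $\theta$ collects all parameters. We impose no sparsity constraint, and "almost every" refers to Lebesgue measure.

**Conformal scores.** Let $S_i^z=|y_i-\widehat y_i|$ and $R=\lfloor\alpha(n+1)\rfloor$. The prediction set can be written as
$$
\widehat\Gamma_\alpha=\big\{z:\ \#\{i\in[n]:S_i^z\ge S_{n+1}^z\}\ge R\big\}.\tag{1}
$$
The grid is $z_g=y_{\min}+\tau_g(y_{\max}-y_{\min})$, where the extremes are taken over $y_1,\dots,y_n$ and $\tau_1,\dots,\tau_G$ are evenly spaced in $[-1/4,5/4]$. We call $(S_i^{z_g})_{i\in[n],g\in[G]}$ the *score table*.

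**Definition 1 (Exact program).** An exact program is a possibly infinite computation tree. Each node either applies one of $+,-,\times,\div,\exp,\log$ to inputs, real constants, or earlier values, or branches on the sign ($-$, $0$, or $+$) of a value. On every input in its domain, the program must halt without an undefined operation. Its *cost* on an input is the number of $\exp$ and $\log$ nodes visited.

This adds branching to the circuits of Saha et al. (2026). The tree may depend arbitrarily on $\theta,n,G,\alpha$, so offline computation is free. Caching, rank-one updates, and fast matrix multiplication are all allowed. A lower bound on cost is also a lower bound on the total number of operations.

**Sharing the first layer.** A softmax row needs $n$ exponentials after its last logit is subtracted, and only the query row of the final layer is used. Layers $2,\dots,L$ of one prompt can therefore be evaluated with
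$$
K_n=Hn\{(L-2)(n+1)+1\}
$$
exponentials.

**Proposition 1 (Shared evaluation).** *Let $L\ge2$. For every $\theta$, all calibration and test scores at $G$ candidates can be computed at cost $(Gn+1)K_n+O(H(n^2+Gn))$. For a fixed architecture, the total number of operations has the same order.*

The proof, an elementary use of prefix sums, is given in Appendix A.

## 3 OPTIMAL COST OF THE CONFORMAL SCORES

Proposition 1 shares nothing after the first layer. We now show that almost nothing can be shared there.

**Theorem 1 (Cost of the score table).** *Let $L\ge2$. For almost every $\theta$, the following holds for all $n\ge4$ and $G\ge2$. Let $U$ be a nonempty open set of data on which $|F_i|<M$ for every $i\in[n]$ and every grid point. Any exact program that outputs the score table on $U$ has cost at least*
$$
G(n-2)K_n
$$
*on a dense open subset of $U$.*

Combining this bound with Proposition 1 identifies the leading constant.

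**Corollary 1 (Optimal cost).** *Under the conditions of Theorem 1, the optimal worst-case cost on $U$ is*
$$
\{1+O(n^{-1})\}\,H(L-2)Gn^3\quad\text{if }L\ge3,\qquad
\{1+O(n^{-1}+G^{-1})\}\,HGn^2\quad\text{if }L=2.
$$

Separate forward passes cost $(1+o(1))HLGn^3$. A factor of order $n$ can thus be saved with two layers, but only $L/(L-2)\le3$ with three or more. Since $U$ may be arbitrarily small, prior knowledge that the data lie near a given sample does not help.

The proof perturbs one attention logit at a time and records the first-order effect on a prediction, which we call its sensitivity. A theorem of Ax (1971) implies that a program can save exponentials only through rational linear relations among the logits or among their sensitivities. We exclude each such relation by one explicit parameter choice. As there are countably many relations, almost every $\theta$ avoids them all. The proof is completed in Appendix D.1.

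## 4 COST OF A SINGLE CONFORMAL DECISION

The set (1) depends on the scores only through a rank, so a program might hope to decide membership while evaluating few of them. The next result rules this out in the worst case.

**Assumption 1 (Non-saturation).** Some prompt with $n$ context rows and responses in $[-M-1,M+1]$ has its prediction in $[-M/2,M/2]$.

A condition of this kind is needed, since a predictor that is always clipped to $M$ costs nothing to evaluate. The assumption holds for all $n$ on a neighborhood of $\theta=0$. It also holds for any predictor that is sufficiently accurate on a task with regression function zero.

**Theorem 2 (Cost of membership).** *Let $L\ge3$ and $\alpha\in(0,1)$. For almost every $\theta$, there are $c>0$ and $n_0$ such that the following holds for every $n\ge n_0$ at which Assumption 1 is satisfied. Any exact program that decides whether $z\in\widehat\Gamma_\alpha$, for all data and candidates with $|y_j|,|z|\le3M+2$, has cost at least $cn^3$ on some input. The constants depend only on $\alpha$, $M$, the architecture, and a bound on $\|\theta\|_\infty$.*

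Proposition 1 with one candidate gives a matching $O(n^3)$ bound, whereas one forward pass takes $O(n^2)$ operations.

On the hard inputs, $\Omega(n)$ calibration scores tie with the test score, and acceptance depends on every one of them. Ties are unavoidable for this measure of cost: without them, Taylor approximations of increasing order settle (1) using arithmetic alone. Theorem 2 is therefore a worst-case statement, unlike the dense-open statement of Theorem 1. Its proof is given in Appendix D.2.

**Prompt stability and architecture.** By Lemma 3, every fixed $\theta$ satisfies both prompt-stability conditions of Anonymous (2026) at rate $n^{-1}$. Stability alone therefore does not reduce the exact cost.

Restricting the architecture does reduce it. The local polynomial Transformer constructed in that paper has only one active attention layer, and the method of Appendix A evaluates its table at cost $O(n^2+Gn)$. The cross-attention network in its experiments has $O(n)$ logits per prompt, so its table costs $O(Gn^2)$. Theorem 1 shows that neither bound extends to generic members of the self-attention architecture used in its theory once $L\ge3$.

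## A SHARING THE FIRST LAYER

*Proof of Proposition 1.* The test prompt does not depend on the candidate, so there are $Gn+1$ prompts. They are built from $n$ context rows, $n+1$ query rows, and $G$ candidate rows. Two different candidates never occur together, so only $O(n^2+Gn)$ ordered pairs of rows occur.

For each first-layer head, exponentiate the logit of every such pair once. For each row, form prefix and suffix sums of its softmax numerator and denominator terms over the $n$ context rows. Its numerator and denominator in any prompt then consist of a prefix, a suffix, and at most two further terms. Each first-block state is thus available in $O(1)$ arithmetic operations. Evaluating the remaining layers separately costs $K_n$ per prompt. □

## B EXPONENTIALS NEEDED TO CERTIFY EQUALITIES

The *exponent* of a node is its argument if it is an $\exp$ node, and its value if it is a $\log$ node. In both cases, a node with exponent $a$ makes $a$ and $e^a$ available. Spans of exponents are always taken over $\mathbb Q$ and modulo constant functions. Transcendence degrees are over $\mathbb R$.

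**Lemma 1 (Consequence of Ax's theorem).** *Let $a_1,\dots,a_q$ be analytic functions of $v$ on a ball in $\mathbb R^w$, linearly independent over $\mathbb Q$ modulo constants. Then $\operatorname{trdeg}\mathbb R(v,a,e^a)\ge w+q$.*

*Proof.* Under these hypotheses, Ax (1971, Theorem 3) states that
$$
\operatorname{trdeg}\mathbb R(a,e^a)\ge q+\varrho,
$$
where $\varrho$ is the rank of $\partial a/\partial v$ over the meromorphic functions. Append $w-\varrho$ coordinates of $v$ that raise this rank to $w$. Taking gradients shows that the enlarged family remains independent modulo constants. Its field therefore has transcendence degree at least $q+(w-\varrho)+w$. Discarding the exponentials of the appended coordinates loses at most $w-\varrho$. □

Let $\psi_1,\dots,\psi_m$ be computed on an open set $U\subset\mathbb R^{w+m}$ by a branch-free *reference computation*, consisting of arithmetic nodes and nodes $\exp(a_t)$. The *sensitivity* $c_{pt}$ is the derivative of $\psi_p$ at $\epsilon=0$ when node $t$ is replaced by $\exp(a_t+\epsilon)$.

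Write $u=(v,v')\in\mathbb R^w\times\mathbb R^m$. Let $W\subset U$ be the graph of an analytic map $v\mapsto v'$ over a ball. Suppose that, on $W$, we have $\psi=0$ and $\partial\psi/\partial v'$ is invertible.

**Lemma 2 (Certification).** *Suppose an exact program on $U$ accepts every point of $W$, and accepts only points at which all $\psi_p\ge0$. Then it follows a single path on the part $W_0$ of $W$ above some smaller ball, and the following holds. Regard the exponents of this path and of the reference computation as functions on $W_0$. If a linear map $\chi$ from their span to $\mathbb Q$ vanishes on the exponents of the path, then*
$$
\sum_t c_{pt}\,\chi(a_t)=0\quad\text{on }W_0,\qquad p\in[m].\tag{2}
$$

Step 2 below combines the idea of examining a program at a corner of its acceptance region (Rabin, 1972) with a desingularization argument of the kind used by Wilkie (1996). Steps 3 and 4 follow the differential-algebraic approach of Risch (1979) and Kirby (2010).

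*Proof. Step 1: fixing the path.* Start with the part of $W$ above a closed ball and follow the tree. All values computed so far are analytic on an ambient neighborhood of the current piece. At a branch, either the tested value vanishes on the piece, or it has constant nonzero sign above a smaller closed ball, to which we pass. This process ends, since otherwise the nested compact pieces would contain an input on which the program does not halt. Let $W_0$ be the relative interior of the last piece.

Let $\mathcal R$ be the real algebra of analytic functions near $W_0$ generated by the coordinates of $u$, the values on the path, and the reciprocals of all divisors and logarithm arguments. By induction along the path, $\mathcal R$ is closed under partial differentiation. Let $I$ be its ideal of functions vanishing on $W_0$.

*Step 2: $I$ contains $m$ functions with independent gradients.* Let $k$ be the maximum over $u\in W_0$ of $\dim\operatorname{span}_{\mathbb R}\{\nabla g(u):g\in I\}$. Choose $u_0$ and $h_1,\dots,h_k\in I$ attaining it, with a nonzero Jacobian minor on a column set $J$. Near $u_0$, the set $X=\{h_1=\dots=h_k=0\}$ is an analytic manifold of dimension $w+m-k$.

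For $l\notin J$, let $V_lg$ be the Jacobian determinant of $(h_1,\dots,h_k,g)$ on the columns $J\cup\{l\}$. The vector fields $V_l$ form a tangent frame of $X$ near $u_0$. Maximality of $k$ gives $V_lI\subseteq I$. Thus all iterated derivatives along $X$ of any $g\in I$ vanish at $u_0$, and $g$ vanishes on $X$ near $u_0$ by analyticity.

In particular, the tests with outcome zero on the path remain zero on $X$ near $u_0$. The other tests keep their signs by continuity. The program therefore accepts these points, so each $\psi_p|_X$ has a local minimum at $u_0$. Hence $T_{u_0}X\subseteq\ker d\psi(u_0)$. This kernel has dimension $w$, which gives $k\ge m$.

*Step 3: bounding the transcendence degree.* Let $E$ be the field generated by the restrictions of $\mathcal R$ to $W_0$, and let $A$ be the span of the exponents of the path. We claim that
$$
\operatorname{trdeg}E\le w+\dim A.\tag{3}
$$
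Since $E$ is finitely generated in characteristic zero, its transcendence degree is the dimension over $E$ of its space of $\mathbb R$-linear derivations.

Define the *defect* of a derivation $D$ at an exponent $a$ as $D(e^a)/e^a-Da$. If an integer combination of exponents is constant, so is the corresponding product of exponentials. The defect therefore extends to a $\mathbb Q$-linear map on $A$. Consequently, the derivations with zero defect form a subspace of codimension at most $\dim A$.

For $D$ in this subspace, induction along the path gives $Dg=\nabla g\cdot Du$ for all $g\in\mathcal R$, with both sides restricted to $W_0$. Thus $D$ is determined by $Du\in E^{w+m}$, which satisfies the $k\ge m$ independent equations $\nabla h_j\cdot Du=0$. The subspace has dimension at most $w$, proving (3).

*Step 4: constructing a derivation.* Adjoin the values of the reference computation to $E$ in order, and add their exponents to $A$. We maintain (3) for the current field and span. We also maintain a derivation $D$ that vanishes on the original field $E$ and has defect $\chi$. Initially $D=0$ has these properties, and arithmetic nodes change nothing.

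Consider a node $e^a$, whose exponent $a$ already belongs to the current field.

- If $a$ lies in the current span, a positive integer power of $e^a$ lies in the current field. The extension is algebraic, so $D$ extends uniquely. Its defect at $a$ is $\chi(a)$ by linearity.
- Otherwise, Lemma 1 and (3) imply that $e^a$ is transcendental over the current field. We may then extend $D$ by setting $De^a=e^a\{Da+\chi(a)\}$. Both sides of (3) increase by one.

In the end, $Du=0$ and $De^{a_t}=e^{a_t}\{Da_t+\chi(a_t)\}$ for every $t$. These are the recursions obtained by replacing each $\exp(a_t)$ with $\exp(a_t+\epsilon\chi(a_t))$ and differentiating at $\epsilon=0$. Hence $D\psi_p=\sum_tc_{pt}\chi(a_t)$. Since $\psi_p$ is the zero function on $W_0$, this proves (2). □

## C GENERIC INDEPENDENCE OF LOGITS AND SENSITIVITIES

A *mask* replaces each ReLU by either the identity or zero, separately for every prompt and token. A masked network is analytic jointly in its parameters and inputs.

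Our reference computation evaluates masked prompts separately, keeping only the query row in layer $L$. For prompt $p$, layer $\ell$, head $r$, row $j$, and column $k\in[n]$, its exponent is the $(j,k)$ logit minus the $(j,n+1)$ logit. We call exponents with $\ell\ge2$ *deep*. Each prompt has $K_n$ of them.

### C.1 Two families of prompts

**Lemma 3 (Influence of context rows).** *For $B,Y\ge1$, there is $C(B,Y)\ge1$, independent of $n$, with the following property. Let $\|\theta\|_\infty\le B$, and let $\mathbf Z,\mathbf Z'$ be prompts with entries bounded by $Y$ and the same query row. For the ReLU network, or for any fixed mask, their unclipped outputs satisfy*
$$
|F|\le C(B,Y),\qquad |F-F'|\le\frac{C(B,Y)}n\sum_j\|\mathbf Z_j-\mathbf Z_j'\|_\infty .
$$

*Proof.* Attention takes convex combinations, so all hidden states and logits are bounded independently of $n$. The output of a head at row $j$ is a ratio of two averages over $k$ of bounded Lipschitz functions of states $j$ and $k$. Its denominator is bounded away from zero. If $\Delta_j$ is the difference between the states in row $j$, and $\bar\Delta$ is its average, one block therefore produces differences at most $C'(\Delta_j+\bar\Delta)$. Iterate over the $L$ blocks, using that the query rows initially agree. □

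We now define two families. Each has free variables $v$, a list of prompts, a fixed mask, and a list of *designated* deep exponents.

**Table family.** The variables $v=(\mathbf x_1,\dots,\mathbf x_{n+1},y_1,\dots,y_n)$ and $\theta$ range over their full Euclidean spaces. Put $z_g=y_1+\tau_g(y_2-y_1)$. The prompts are $p=(i,g)$ with $3\le i\le n$ and $g\in[G]$. All $G(n-2)K_n$ deep exponents are designated.

**Tie family.** Fix an integer $B>\sqrt{d_{\rm model}}$, and set
$$
Y_0=3M+2,\qquad Y=3\{Y_0+2C(B,Y_0)\},\qquad c_0=\frac{M}{3(4M+2)C(B,Y)} .
$$
Let $P=[s]$ with $1\le s\le c_0n$, and let $\|\theta\|_\infty<B$. The free variables are all covariates, in $(0,1)^d$, together with $z$ and $(y_j)_{j\in[n]\setminus P}$, in $(-Y_0,Y_0)$. The prompts are those indexed by $P\cup\{n+1\}$. The remaining responses are defined by the tie equations
$$
y_i=z+F_i-F_{n+1},\qquad i\in P.\tag{4}
$$

By Lemma 3, the right side is $1/2$-Lipschitz in $y_P\in[-Y,Y]^s$ for the maximum norm, and has norm at most $Y/3$ at $y_P=0$. It is thus a contraction of this cube into its interior. Its unique fixed point is analytic in $(\theta,v)$ by the implicit function theorem. For the ReLU network, the same argument gives a unique fixed point that is continuous in $v$.

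We designate the exponents with $i\in P$, $2\le\ell\le L-1$, and $j,k\in[n]\setminus P$. There are $sH(L-2)(n-s)^2$ of them.

### C.2 Independence for almost every parameter

**Lemma 4 (Generic independence).** *For almost every $\theta$, the following statements about functions of $v$ hold in every family above with $n\ge4$ whose parameter domain contains $\theta$.*

1. *No ReLU pre-activation of the masked network vanishes identically.*
2. *For each prompt, the $K_n$ sensitivities of its output to its deep exponents are linearly independent over $\mathbb Q$.*
3. *The designated exponents are linearly independent over $\mathbb Q$ modulo constants and the first-layer exponents.*

*By analyticity, these statements persist on every ball of free variables.*

*Proof.* There are countably many families and countably many integer relations. If an analytic function of $(\theta,v)$ is nonzero somewhere, it vanishes identically in $v$ only for a null set of $\theta$. It therefore suffices to violate each relation at one parameter vector, which may depend on the relation.

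All parameters not specified below are zero. In particular, the feed-forward sublayers are identities under every mask. The specified entries have magnitude at most $\sqrt{d_{\rm model}}<B$. We write $x_j$ for the first coordinate of $\mathbf x_j$.

*Part 1.* Set the corresponding bias to one.

*Part 2.* Fix a prompt with query row $i$ and a nonzero integer combination of its deep sensitivities. For a head whose coefficients are $\lambda_{jk}$, define
$$
\beta_j(x)=\frac1{n+1}\sum_{k=1}^n\lambda_{jk}(x_k-\bar x),\qquad \bar x=\frac1{n+1}\sum_{k=1}^{n+1}x_k .
$$
This linear form vanishes only if row $j$ of $\lambda$ vanishes. When the head attends uniformly to the values $x_k$, the form $\beta_j$ is the derivative of its $j$th output in the logit direction $\lambda$.

Suppose a last-layer head has a nonzero coefficient. Let it write the uniform average of the $x_k$ to the response coordinate. The combination then equals $\beta_i\not\equiv0$.

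Otherwise, choose a head in a layer $2\le\ell<L$ with a nonzero coefficient, and let it write that average to the register. Let one last-layer head give row $j$ the logit $x_j$ and write the resulting average of the register to the response coordinate. The combination equals
$$
\frac{\sum_je^{x_j}\beta_j(x)}{\sum_je^{x_j}} .
$$
This is nonzero because $e^{x_1},\dots,e^{x_{n+1}}$ are linearly independent over the polynomials. Both cases involve only covariates, which are free in both families.

*Part 3.* Fix an integer combination of designated and first-layer exponents in which some deep head has nonzero coefficients $\lambda^p_{jk}$. In the table family, let $\xi$ be the first covariate coordinate and $\eta$ the response coordinate. In the tie family, interchange these roles.

Give one first-layer head the logits $\xi_j\eta_k$, and let it write the average of the query indicator to the register. In a prompt $p$ with query row $i$, the register of row $j$ becomes $\phi_p(\xi_j)$, where
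$$
\phi_p(t)=\frac{\exp(t\eta_i^p)}{\sum_{l=1}^{n+1}\exp(t\eta_l^p)}\in(0,1).
$$
Give the chosen deep head the logits $\phi_p(\xi_j)\xi_k$. Every output is zero, so in the tie family (4) reduces to $y_i=z$.

The variables $\xi_j,\xi_k,\xi_{n+1}$ appearing in designated exponents are free and common to all prompts, and the functions $\phi_p$ do not depend on them. The first-layer exponents are affine in these variables. Extend $\lambda$ by zero to undesignated positions, and then put $\lambda^p_{j,n+1}=-\sum_{k\le n}\lambda^p_{jk}$. If the combination were constant, then
$$
\sum_{p,j,k}\lambda^p_{jk}\,\phi_p(\xi_j)\,\xi_k
$$
would be affine in $\xi$. For $j\ne k$, applying $\partial_{\xi_j}^2\partial_{\xi_k}$ gives $\sum_p\lambda^p_{jk}\phi_p''=0$, on all of $\mathbb R$ by analyticity. A bounded affine function is constant, so evaluation at zero yields
$$
\sum_p\lambda^p_{jk}\phi_p(t)=\frac1{n+1}\sum_p\lambda^p_{jk}\qquad\text{for all }t.\tag{5}
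$$

In the tie family, $\phi_i(t)=e^{tx_i}/\sum_le^{tx_l}$ for $i\in P$. Take distinct $x_l$ and clear the denominator in (5). The coefficient of $e^{tx_{n+1}}$ shows that the right side is zero. The remaining coefficients then give $\lambda^i_{jk}=0$.

In the table family, take $t=1$, fix $y_1\ne y_2$, and put $T_l=e^{y_l}$ for $l\ge3$. Then
$$
\frac1{\phi_{(i,g)}(1)}=1+e^{y_1}+e^{y_2}+e^{z_g}+\sum_{3\le l\le n,\ l\ne i}T_l .
$$
Since $n\ge4$ and the $z_g$ are distinct, these affine forms in $T$ are nonconstant and pairwise nonproportional. Equation (5) holds on an open orthant, so it is an identity of rational functions. Multiply it by one form and evaluate at a zero of that form where no other form vanishes. This gives $\lambda^p_{jk}=0$.

In both families, all coefficients with $j\ne k$ vanish. The diagonal coefficients vanish because each row sums to zero. This contradicts the choice of the head. □

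## D PROOFS OF THE LOWER BOUNDS

Fix $\theta$ satisfying Lemma 4.

### D.1 Proof of the score-table bound

*Proof of Theorem 1.* It suffices to find, inside every ball in $U$, a smaller ball on which the bound holds. After shrinking and relabeling, assume that $y_1$ and $y_2$ are the strict minimum and maximum responses throughout the ball. The grid is then that of the table family.

There are finitely many masks, so Lemma 4(1) gives a point at which all pre-activations are nonzero under every mask. Near this point, the network agrees with one masked network on all prompts of the family. Shrink again so that each residual $y_i-F_p$ has constant sign. Each $F_p$ can now be recovered from its score by arithmetic.

Introduce additional inputs $v'_p$, and put $\psi_p=F_p(v)-v'_p$. Extend the program to accept exactly when all $\psi_p=0$, which does not change its cost. Apply Lemma 2 to the graph of $(F_p)_p$.

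Let $A_1$ be the span of the exponents of the resulting path and all first-layer exponents. If $\chi$ vanishes on $A_1$, then (2) is a rational linear relation among the deep sensitivities of prompt $p$. By Lemma 4(2), $\chi$ vanishes on every deep exponent. As $\chi$ was arbitrary, every deep exponent lies in $A_1$.

By Lemma 4(3), $A_1$ has dimension at least $G(n-2)K_n$ modulo the first-layer exponents. The path therefore contains at least this many $\exp$ and $\log$ nodes. □

### D.2 Proof of the membership bound

*Proof of Theorem 2.* Choose an integer $B>\max\{\|\theta\|_\infty,\sqrt{d_{\rm model}}\}$, take $c_0$ from the tie family, and set
$$
s=\min\{R-1,\lfloor c_0n\rfloor\},\qquad P=[s],\qquad b=R-s .
$$
For large $n$, we have $s\ge1$ and $1\le b<n-s$. We first find data at which acceptance depends on $s$ simultaneous ties. We then move to a nearby analytic piece of the tie set and count the exponents needed there.

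*Step 1: a configuration with $s$ decisive ties.* Start from the prompt in Assumption 1, with query covariate $\mathbf x_{n+1}$. After a small perturbation, its covariates and responses lie in the interiors of their ranges, and its output has absolute value less than $2M/3$.

For $z\in[-M,3M+1]$, replace every observation in $P$ by $(\mathbf x_{n+1},z)$. Permutation equivariance gives $F_i=F_{n+1}$ for $i\in P$. Each replaced row moves by at most $4M+2$, so Lemma 3 and the definition of $c_0$ give $|F_{n+1}|<M$.

For $j\in[n]\setminus P$, let $\gamma_j(z)=S_j^z-S_{n+1}^z$. We first arrange that two of these functions never vanish together. A double zero at $j,j'$ implies
$$
y_j=\widehat y_j\pm S_{n+1}^z,\qquad y_{j'}=\widehat y_{j'}\pm S_{n+1}^z
$$
for some pair of signs. By Lemma 3, the right sides are Lipschitz in the responses and in $z$. For large $n$, they are $1/2$-Lipschitz in $(y_j,y_{j'})$. The solutions therefore form a Lipschitz graph over a subset of the other $n-s-1$ variables, including $z$. The projection of this graph to the $n-s$ responses outside $P$ has measure zero. An arbitrarily small change of those responses thus excludes all double zeros, and it preserves the strict bounds above.

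Write $\gamma_{(1)}\ge\gamma_{(2)}\ge\cdots$ for the ordered differences, and consider the closed sets
$$
\{z:\gamma_{(b+1)}(z)\ge0\},\qquad\{z:\gamma_{(b)}(z)\le0\}.
$$
They are disjoint because there are no double zeros. The first is nonempty, since $z-\widehat y_{n+1}$ has a zero in $[-M,M]$ by continuity. The second contains $3M+1$, where $S_{n+1}^z\ge2M+1\ge S_j^z$ for every $j\in[n]\setminus P$. By connectedness, some $z^*\in[-M,3M+1]$ belongs to neither set.

At $z^*$, exactly $b$ calibration scores outside $P$ exceed the test score, and the others outside $P$ are strictly smaller. In particular, the test residual is nonzero; let $\sigma$ be its sign. On a neighborhood $U$ of this configuration in the full input space, the strict comparisons persist. The predictions indexed by $P\cup\{n+1\}$ remain unclipped, and their residuals keep the sign $\sigma$. Since $b+s=R$, condition (1) on $U$ becomes
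$$
z\in\widehat\Gamma_\alpha\iff\psi_i:=\sigma\{(y_i-F_i)-(z-F_{n+1})\}\ge0\quad\text{for all }i\in P.\tag{6}
$$

*Step 2: an analytic piece of the tie set.* The equations $\psi=0$ are (4). Their solution for the ReLU network is continuous in the free variables $v$ and passes through the configuration of Step 1. By Lemma 4(1), we can choose a nearby $v$ at which all pre-activations of the tie family are nonzero under every mask, with the corresponding solution still in $U$.

At this solution, the ReLU network agrees with some mask. By uniqueness of the fixed point, the solution is also that of the masked tie family. Its pre-activations are therefore nonzero, and the two networks agree on a full neighborhood. Shrink $U$ to this neighborhood.

The masked solutions above a small ball form an analytic graph $W\subset U$. The matrix $\partial\psi/\partial y_P$ is invertible there because the right side of (4) is a contraction. By (6), Lemma 2 applies.

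*Step 3: counting exponents.* Let $A_1$ be the span of the exponents of the resulting path, all first-layer exponents, and the $K_n$ deep exponents of prompt $n+1$. If $\chi$ vanishes on $A_1$, then (2) for $\psi_i$ involves only the deep sensitivities of prompt $i$. As in Appendix D.1, Lemma 4(2) implies that every designated exponent lies in $A_1$. By Lemma 4(3), the cost of the path is at least
$$
sH(L-2)(n-s)^2-K_n .
$$
Since $s/n\to\min\{\alpha,c_0\}\in(0,1/12)$ and $K_n=O(n^2)$, this is at least $cn^3$ for all sufficiently large $n$. □
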